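\documentclass[10pt]{amsart}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{propn}[theorem]{Proposition}
\newtheorem{defn}[theorem]{Definition}
\newtheorem{conv}[theorem]{Convention}
\newtheorem{qst}[theorem]{Question}

\newcommand{\mch}{\mathcal{H}}
\newcommand{\mcf}{\mathcal{F}}
\newcommand{\mcw}{\mathcal{W}}
\newcommand{\mcb}{\mathcal{B}}
\newcommand{\eps}{\epsilon}
\newcommand{\ldim}{\operatorname{Ldim}}
\newcommand{\thr}{\operatorname{Thr}}
\newcommand{\vc}{\operatorname{VC}}
\newcommand{\kr}{{k\text{-real}}}
\newcommand{\rstr}{{\upharpoonright}}
\newcommand{\tlf}{\trianglelefteq}

\title[A phase transition for $\epsilon$-saturation]{A phase transition for $\epsilon$-saturation:\\ from linear to exponential Littlestone dimension}
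\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The $\eps$-saturation of a hypothesis class is its closure under weighted votes which are unanimous up to $\eps$ at every point. If the class has VC dimension at most $d$ and $\eps\le 1/(d+1)$, saturation does not change the VC dimension. We show that this range nevertheless contains a phase transition for the Littlestone dimension $\ell$. Fix $d$ and $\eps$. If $\eps\le 1/(2d+2)$, then $\ell$ grows by at most a constant factor. If $d\ge 62$ and $6/(7(d-8))\le\eps\le 1/(d+1)$, it can grow exponentially, and the largest possible threshold dimension of the saturation is $2^{2^{\Theta(\ell)}}$. For each $\eps$ and all but at most two values of $d$, the worst-case growth is either linear or at least exponential. For the larger class of $(d+1)$-realizable functions and large fixed $d$, the worst-case Littlestone dimension is itself $2^{2^{\Theta(\ell)}}$.
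\end{abstract}

\maketitle

\section{Introduction}

In model theory, a fixed Boolean combination of stable formulas is stable. In learning theory, the corresponding statement is that aggregating a bounded number of hypotheses multiplies the Littlestone dimension, which is the optimal mistake bound \cite{Lit}, by at most a constant \cite{ABMS,GGKM}. Malliaris, Medrano Mart\'in del Campo and Moran \cite{MMM} asked what survives when aggregation is repeated without bound. They defined the $\eps$-saturation $\mch_\infty(\eps)$ of a class $\mch$ by adding all weighted votes with dissent below $\eps$ at every point, and iterating.

Suppose $\mch$ has VC dimension $d$ and Littlestone dimension $\ell$. It is shown in \cite{MMM} that $\ell$ is preserved when $\eps\le1/(\ell+1)$; Chase and Freitag \cite{CF} had proved the analogous statement for locally consistent functions. Also by \cite{MMM}, $d$ is preserved when $\eps\le 1/(d+1)$ and may become infinite for larger $\eps$. Finally, when $\eps<1/(Cd)$ for a suitable absolute constant $C$, each member of the saturation is a majority of boundedly many members of $\mch$, so for fixed $d$ the Littlestone dimension is $O(\ell)$. Section 13 of \cite{MMM} asks what happens between $1/(Cd)$ and $1/(d+1)$, and which other complexity measures are preserved.

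We prove that a different regime lies in this gap. For every $d\ge62$ and
\[ \frac{6}{7(d-8)}\le\eps\le\frac1{d+1}, \]
all thresholds on $N$ points belong to the saturation of a class of VC dimension at most $d$ and Littlestone dimension $O_d(\log\log N)$. So the Littlestone dimension grows exponentially while the VC dimension does not move, and the threshold dimension becomes doubly exponential in $\ell$. We prove a matching doubly exponential upper bound. In the same range, saturation can create an infinite Littlestone tree in a class which had none.

The change is abrupt. For each $\eps$ we define an integer $d_c(\eps)$, between $1/(2\eps)-1$ and $6/(7\eps)+7$. Growth is linear for all classes of VC dimension below $d_c(\eps)$, and it can be exponential at VC dimension $d_c(\eps)+2$.

Two things survive for all $\eps\le1/(d+1)$. The \emph{dual} Littlestone dimension grows at most linearly. Also, if $\mch$ is Littlestone, each member of the saturation is, on every finite set, a Boolean combination of boundedly many members of $\mch$, with a bound that now depends on $\ell$.

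We also study the class of $k$-realizable functions, through which the upper bounds of \cite{MMM} pass. Here the transition is at $k=2d+O(1)$, and for $k=d+1$ and large $d$ the Littlestone dimension can be doubly exponential in $\ell$, which is optimal. For the saturation we do not determine the asymptotics of $d_c(\eps)$, nor where the Littlestone dimension lies between one exponential and two.

The lower bounds for saturation come from a rewriting process on binary words, which we then run along every branch of a tree. The upper bounds use Ramsey's theorem, Matou\v{s}ek's $(p,q)$-theorem \cite{Mat}, the good sets of Malliaris and Shelah \cite{MS}, and a recent duality bound of Hatami and Lalov \cite{HL}.

\setcounter{tocdepth}{1}
\tableofcontents

\section{Notation}

\begin{itemize}
\item $[n]=\{1,\dots,n\}$, and logarithms are to base $2$.
\item A \emph{class} is a nonempty $\mch\subseteq\{0,1\}^X$. We identify functions with subsets of $X$. For a map $\pi:Y\to X$, let $\mch\circ\pi=\{h\circ\pi:h\in\mch\}$.
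\item A \emph{word} is an element $w\in\{0,1\}^n$, viewed as a function on $[n]$. Its prefix of length $i$ is $w\rstr i$, and $u\tlf w$ means that $u$ is a prefix of $w$. Exponents denote repetition, so $(01)^2=0101$.
\item A \emph{run} of $w$ is a maximal interval of $1$s. An \emph{endpoint} is a position which is first or last in its run, so a run of length one has one endpoint. A \emph{gap} is the interval of $0$s between two consecutive runs.
\item In a set of binary sequences, the \emph{cone} at $u$ consists of the sequences extending $u$. We also count $\emptyset$ as a cone. Sequences are ordered lexicographically.
\end{itemize}

\section{Preliminaries: saturation, realizability, dimensions}

\begin{conv}
Throughout, $0<\eps<1/2$. All measures are finitely supported probability measures.
\end{conv}

\begin{defn}[Saturation, \cite{MMM}]
A function $f$ is an \emph{$\eps$-vote} of $\mch$ if there is a measure on $\mch$ under which $\Pr_h[h(x)\ne f(x)]<\eps$ for all $x\in X$. The members of its support are the \emph{voters}. Let $\mch_0(\eps)=\mch$, let $\mch_{n+1}(\eps)\supseteq\mch_n(\eps)$ be the class of $\eps$-votes of $\mch_n(\eps)$, and let $\mch_\infty(\eps)=\bigcup_n\mch_n(\eps)$.
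\end{defn}

\begin{defn}
A function $f$ is \emph{$k$-realizable} in $\mch$ if on each set of at most $k$ points it agrees with a member of $\mch$. These functions form the class $\mch^\kr$. We call $f$ \emph{$p$-definable} from $\mch$ if on each finite set it agrees with $G(h_1,\dots,h_p)$ for some $h_1,\dots,h_p\in\mch$ and some $G:\{0,1\}^p\to\{0,1\}$.
\end{defn}

Recall that $\vc(\mch)$ is the largest size of a set which is \emph{shattered}, meaning that all patterns occur on it. A class of VC dimension $0$ is a single function and equals its saturation.

\begin{fact}\label{f:basic}
\begin{enumerate}
\item $($\cite[\S5, \S7]{MMM}$)$ If $k\eps\le1$ then $\mch_\infty(\eps)\subseteq\mch^\kr$. If $k>\vc(\mch)$ then $\vc(\mch^\kr)=\vc(\mch)$.
\item For any map $\pi:Y\to X$ we have $\mch_\infty(\eps)\circ\pi\subseteq(\mch\circ\pi)_\infty(\eps)$, $\mch^\kr\circ\pi\subseteq(\mch\circ\pi)^\kr$, and $\vc(\mch\circ\pi)\le\vc(\mch)$.
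\end{enumerate}
\end{fact}

\begin{proof}
By a union bound, some voter agrees with the outcome of a vote on any $k$ given points. Induction on the stage gives the inclusion in (1). The rest is immediate from the definitions.
\end{proof}

\begin{defn}[Dimensions]
$\ldim(\mch)$ is the supremum of those $n$ for which there are points $x_\eta$ $(\eta\in\{0,1\}^{<n})$ and hypotheses $h_\rho$ $(\rho\in\{0,1\}^n)$ with $h_\rho(x_\eta)=i$ whenever $\eta i\tlf\rho$. The class is \emph{Littlestone} if this is finite. The dual dimension $\ldim^*(\mch)$ is defined in the same way with hypotheses at the internal nodes and points at the leaves. $\thr(\mch)$ is the supremum of those $n$ for which there are $h_1,\dots,h_n$ and $x_1,\dots,x_n$ with $h_i(x_j)=1$ iff $j\le i$.
\end{defn}

If $h\in\mch$ splits a set $Y\subseteq X$ into two nonempty parts, we can join trees for the two parts under the root $h$. Hence, when $\ldim^*(\mch)$ is finite,
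\begin{equation}\label{e:split}
\text{one of the two parts } Y' \text{ has } \ldim^*(\mch\rstr Y')<\ldim^*(\mch\rstr Y).
\end{equation}

We use the following results from the literature.

\begin{fact}\label{f:dual}
For every class $\mch$:
\begin{enumerate}
\item $($Hodges \cite{Hod}; see \cite[Fact 2.4]{HL}$)$ $\thr(\mch)<2^{\ldim(\mch)+1}$.
\item $($Hatami and Lalov \cite[Theorem 1.1]{HL}$)$ $\ldim(\mch)\le\frac32\cdot9^{\ldim^*(\mch)}$.
\end{enumerate}
Both remain true with $\ldim$ and $\ldim^*$ exchanged.
\end{fact}

\begin{fact}[Ghazi, Golowich, Kumar and Manurangsi {\cite[Proposition 2.3]{GGKM}}]\label{f:closure}
Let $p\ge2$, $\ell\ge1$ and $G:\{0,1\}^p\to\{0,1\}$. If each of $p$ classes has Littlestone dimension at most $\ell$, then the functions $G(h_1,\dots,h_p)$, with $h_i$ from the $i$th class, form a class of Littlestone dimension $O(\ell p\log p)$.
\end{fact}

The truth table of $G$ can be supplied as $2^p$ further arguments, each a constant function. Since a tree involves only finitely many points, we obtain:

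\begin{cor}\label{c:closure}
If $\ldim(\mch)=\ell\ge1$, the functions $p$-definable from $\mch$ form a class of Littlestone dimension $O_p(\ell)$.
\end{cor}

\begin{fact}[Matou\v{s}ek's $(p,q)$-theorem \cite{Mat}]\label{f:pq}
For all $M>d\ge1$ there is $p$ with the following property. Let $\mathcal S$ be a finite family of nonempty sets, any $m$ of which have at most $(2m+1)^d$ nonempty Boolean atoms. If among any $M$ members of $\mathcal S$ some $d+1$ have a common element, then some set of size at most $p$ meets every member of $\mathcal S$.
\end{fact}

In \cite{Mat} this is stated for the finite subfamilies of one set system with dual shatter function $o(m^{d+1})$. Applying it to a disjoint union of all the families above gives a constant depending only on $d$ and $M$.

\section{Definition of the critical dimension}\label{s:words}

The behavior of saturation turns out to be governed by one test: whether an arbitrarily long alternating word can be generated from words with boundedly many runs.

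\begin{defn}[Critical dimension]\label{d:crit}
Let $d_c(\eps)$ be the least integer $d$ for which there is a $K$ such that, for every $n$, some class $\mcw\subseteq\{0,1\}^{2n}$ satisfies:
\begin{enumerate}
\item $\vc(\mcw)\le d$;
\item each member of $\mcw$ has at most $K$ runs;
\item $(01)^n\in\mcw_\infty(\eps)$.
\end{enumerate}
\end{defn}

Clearly $d_c(\eps)\ge1$. The central point of the paper is that for small $\eps$ the test can be passed with $d$ well below $1/\eps$.

\begin{theorem}\label{t:words}
Let $t\ge1$ be an integer and $\eps>1/(7t-1)$. Every word $f$ lies in the $\eps$-saturation of a class of VC dimension at most $6t$ whose members have fewer than $4t$ runs. Consequently
\[ d_c(\eps)<\frac6{7\eps}+7. \]
\end{theorem}

Suppose a word can be simplified in $7t-1$ ways which touch disjoint sets of positions. Then it is an $\eps$-vote of the results. (This is the near-unanimity device of Baker and Pixley \cite{BP}, with the added demand that the vote be nearly unanimous at every position.) We use two kinds of simplification, one writing $0$s and one writing $1$s. Each will be limited by a forbidden pattern of length about $6t$. Their numbers add up, but their costs in VC dimension do not, because at a given position only one of the two letters is a departure from $f$.

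Fix $t$ and $f\in\{0,1\}^n$. For a word $u$, let $a(u)$ be its number of endpoints and $b(u)$ its number of runs.

\begin{defn}
A word $w\in\{0,1\}^n$ is \emph{admissible for $f$} if for every $i\in[n]$:
\begin{enumerate}
\item[(A0)] if $f_i=1$ and $w_i=0$, then $a(w\rstr i)<4t$;
\item[(A1)] if $f_i=0$ and $w_i=1$, then $b(w\rstr i)\le3t$.
\end{enumerate}
\end{defn}

\begin{claim}\label{c:vc}
The admissible words form a class of VC dimension at most $6t$.
\end{claim}

\begin{proof}
Take $6t+1$ positions, and let $i$ be the last of them.

If $f_i=0$, consider the pattern $(10)^{3t}1$. A word $w$ with this pattern has $w_i=1$ and $b(w\rstr i)\ge3t+1$, which violates (A1).

If $f_i=1$, consider the pattern $0(110)^{2t}$. A word $w$ with this pattern has $w_i=0$. Between two consecutive $0$s of the pattern, $w$ has at least two $1$s and hence at least two endpoints. So $a(w\rstr i)\ge4t$, which violates (A0).
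\end{proof}

\begin{claim}\label{c:moves}
Let $w$ be admissible. Each of the following produces an admissible word $w'$:
\begin{enumerate}
\item changing one of the first $4t-1$ endpoints of $w$ to $0$;
\item changing the whole of one of the first $3t$ gaps of $w$ to $1$s.
\end{enumerate}
\end{claim}

\begin{proof}
(1) Suppose we change position $e$, the $j$th endpoint. It is an endpoint in every prefix of $w$ containing it, so in each such prefix the change shortens or deletes one run. Neither $a$ nor $b$ increases on any prefix. Hence both conditions persist at all positions other than $e$. At $e$ we have $w'_e=0$ and $a(w'\rstr e)\le a(w\rstr e)=j<4t$.

(2) Suppose we fill the $j$th gap. Prefixes ending before the gap are unchanged. If $i$ is in the gap, then $w'_i=1$ and $b(w'\rstr i)=j\le3t$. If $i$ is beyond the gap, then $w'_i=w_i$, and $w'\rstr i$ arises from $w\rstr i$ by merging two runs. This decreases $b$. It does not increase $a$, since the two runs had at least two endpoints between them and the merged run has two.
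\end{proof}

\begin{proof}[Proof of Theorem \ref{t:words}]
Let $\mcw$ be the class of admissible words with fewer than $4t$ runs. We show that every admissible $w$ lies in $\mcw_\infty(\eps)$, by induction on the pair (number of runs, number of $1$s), ordered lexicographically.

If $b(w)<4t$ then $w\in\mcw$. Otherwise $w$ has at least $4t$ endpoints and at least $4t-1\ge3t$ gaps. So Claim \ref{c:moves} provides $7t-1$ admissible words. Each precedes $w$ in the induction, so they all lie in some $\mcw_m(\eps)$. At any position at most one of them differs from $w$. Under the uniform measure on these words the dissent is therefore at most $1/(7t-1)<\eps$, and $w\in\mcw_{m+1}(\eps)$.

The word $f$ is admissible, so together with Claim \ref{c:vc} this proves the first assertion. The least $t$ with $7t-1>1/\eps$ is at most $(1/\eps+8)/7$, and for this $t$ we have $6t<6/(7\eps)+7$.
\end{proof}

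\section{Linear growth below the critical dimension}

In this section we show that the alternating word is the only obstruction to bounded definability.

\begin{theorem}\label{t:linear}
For each $\eps$ there is $p$ such that, whenever $\vc(\mch)<d_c(\eps)$, every member of $\mch_\infty(\eps)$ is $p$-definable from $\mch$. Hence for such classes $\ldim(\mch_\infty(\eps))=O_\eps(\ldim(\mch))$. Moreover,
\[ d_c(\eps)>\frac1{2\eps}-1. \]
\end{theorem}

Call $(x,y)$ an \emph{$f$-pair} if $f(x)=0$ and $f(y)=1$. Say that $h$ \emph{separates} the pair if $h(x)\ne h(y)$.

\begin{claim}\label{c:pairs}
For all $M>d\ge1$ there is $p$ such that the following holds. Suppose $\vc(\mch)\le d$, the function $f$ is $2$-realizable in $\mch$, and among any $M$ distinct $f$-pairs some $d+1$ are separated by a single member of $\mch$. Then $f$ is $p$-definable from $\mch$. In particular this applies, with $M=d+1$, to every $(2d+2)$-realizable $f$.
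\end{claim}

\begin{proof}
Fix a finite $Y\subseteq X$. To each $f$-pair in $Y$ associate the set of members of $\mch$ separating it. These sets are nonempty by $2$-realizability. Membership in $m$ of them is determined by the values at $2m$ points, so by the Sauer--Shelah lemma they have at most $(2m+1)^d$ nonempty atoms. By Fact \ref{f:pq} there are $h_1,\dots,h_p$ such that every $f$-pair in $Y$ is separated by one of them. Then on $Y$ the value $f(x)$ is determined by $(h_1(x),\dots,h_p(x))$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:linear}]
Let $d=d_c(\eps)-1$; we may assume $d\ge1$. By Definition \ref{d:crit} there is an $n$ such that $(01)^n$ is not in the saturation of any class of VC dimension at most $d$ whose members have at most $2d+1$ runs. By Ramsey's theorem, choose $M>d$ so that every coloring of the $(d+1)$-subsets of $[M]$ with $2^{d+1}$ colors has a homogeneous set of size $n$.

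Let $f\in\mch_\infty(\eps)$. It is $2$-realizable since $\eps<1/2$. By Claim \ref{c:pairs} it suffices to rule out $f$-pairs $(x_i,y_i)$, $i\in[M]$, of which each member of $\mch$ separates at most $d$.

Suppose such pairs exist. Color $i_0<\dots<i_d$ by a pattern which $\mch$ omits on $(x_{i_0},\dots,x_{i_d})$. After renumbering, we may assume that $[n]$ is homogeneous. So there is one word of length $d+1$ which is not a subsequence of any $h(x_1)\cdots h(x_n)$, $h\in\mch$. A word with $d+2$ runs has $(01)^{d+1}$ as a subsequence, and hence every word of length $d+1$. Therefore each $h(x_1)\cdots h(x_n)$ has at most $d+1$ runs. The word
\[ h(x_1)h(y_1)\cdots h(x_n)h(y_n) \]
arises from it by doubling every letter and then changing at most $d$ letters, so it has at most $2d+1$ runs. By Fact \ref{f:basic}(2), these words form a class of VC dimension at most $d$ whose saturation contains $f(x_1)f(y_1)\cdots f(x_n)f(y_n)=(01)^n$. This contradicts the choice of $n$. The bound on $\ldim$ now follows from Corollary \ref{c:closure}.

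For the last assertion, suppose $2d_c(\eps)+2\le1/\eps$, and take $K$ and the classes $\mcw$ from Definition \ref{d:crit}. By Fact \ref{f:basic}(1) and Claim \ref{c:pairs}, $(01)^n$ is a Boolean combination of $p$ members of $\mcw$, with $p$ independent of $n$. Such a combination changes value at most $2pK$ times, which is impossible for large $n$.
\end{proof}

\section{Exponential growth above the critical dimension}\label{s:lift}

\begin{theorem}\label{t:exp}
For each $\eps$ and each $L\ge2$ there is a class $\mch$ on $\{0,1\}^L$ with
\[ \vc(\mch)\le d_c(\eps)+2,\qquad \ldim(\mch)=O_\eps(\log L), \]
such that $\mch_\infty(\eps)$ contains every threshold $\{x:x\le z\}$. In particular
\[ \ldim(\mch_\infty(\eps))\ge L,\qquad\thr(\mch_\infty(\eps))\ge2^L. \]
\end{theorem}

The threshold at $z$ is constant on each cone hanging off the branch $z$. Read along that branch it is a word, and \S\ref{s:words} tells us how to generate words. We do this for all $2^L$ branches at once. The danger is that a union of so many classes has large VC dimension. It does not, because two suitable points of a shattered set already determine all of the branch that the other points can see.

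For $x,z\in\{0,1\}^L$, let $j(x,z)$ be the first coordinate at which they differ, and let $j(z,z)=L+1$. With the convention $z_{L+1}=1$, define $\pi_z:\{0,1\}^L\to[2L+2]$ by
\[ \pi_z(x)=2j-1+z_j,\qquad\text{where } j=j(x,z). \]
Then $\pi_z(x)$ is even exactly when $x\le z$. In other words,
\begin{equation}\label{e:thr}
(01)^{L+1}\circ\pi_z=\{x:x\le z\}.
\end{equation}

\begin{defn}
The \emph{lift} of a class $\mcw\subseteq\{0,1\}^{2L+2}$ is $\mcw^\uparrow=\bigcup_{z\in\{0,1\}^L}\mcw\circ\pi_z$.
\end{defn}

\begin{claim}\label{c:liftvc}
$\vc(\mcw^\uparrow)\le\vc(\mcw)+2$.
\end{claim}

\begin{proof}
Let $S$ be shattered, with $|S|\ge3$. Choose distinct $x,y\in S$ whose longest common prefix $u$ is as long as possible, and let $S'=S\setminus\{x,y\}$. No point of $S'$ extends $u$, since it would share a longer prefix with $x$ or with $y$.

The members $w\circ\pi_z$ which separate $x$ from $y$ shatter $S'$. Each of them has $u\tlf z$, as otherwise $\pi_z(x)=\pi_z(y)$. When $u\tlf z$, every point of $S'$ first differs from $z$ within $u$. So the restriction of $\pi_z$ to $S'$ is one and the same map $\pi:S'\to[2|u|]$ for all such $z$. Thus $\mcw\circ\pi$ shatters $S'$, and $|S'|\le\vc(\mcw)$.
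\end{proof}

\begin{claim}\label{c:liftldim}
The cones of $\{0,1\}^L$ have Littlestone dimension at most $1+\log(L+1)$. If $L\ge2$ and every member of $\mcw$ has at most $K$ runs, then every member of $\mcw^\uparrow$ is a union of $K$ differences of cones, and $\ldim(\mcw^\uparrow)=O_K(\log L)$.
\end{claim}

\begin{proof}
A point lies in just $L+1$ cones. In a shattered tree of height $n$, the $2^{n-1}$ hypotheses containing the root are distinct, so $2^{n-1}\le L+1$.

For fixed $z$, the value $\pi_z(x)$ is an increasing function of $j(x,z)$, and each set $\{x:j(x,z)>i\}$ is a cone. So the preimage of an interval under $\pi_z$ is a difference of two cones. Now apply Fact \ref{f:closure}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:exp}]
Take $K$ and $\mcw$ from Definition \ref{d:crit}, with $d=d_c(\eps)$ and $n=L+1$, and let $\mch=\mcw^\uparrow$. The two claims bound its dimensions. By Fact \ref{f:basic}(2) and \eqref{e:thr}, the threshold at $z$ lies in $(\mcw\circ\pi_z)_\infty(\eps)\subseteq\mch_\infty(\eps)$. Binary search among these $2^L$ thresholds gives a shattered tree of height $L$.
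\end{proof}

\section{Upper bounds for $\eps\le1/(d+1)$}

We next show that the threshold dimension in Theorem \ref{t:exp} is essentially as large as it can be in this range. The reason is that the dual dimension does not take part in the transition.

\begin{theorem}\label{t:upper}
Let $\mch$ be a Littlestone class with $\vc(\mch)=d\ge1$, $\ldim(\mch)=\ell$ and $\ldim^*(\mch)=\ell^*$. Let $k=d+1$ and $\mcf=\mch^\kr$. Then
\[ \ldim^*(\mcf)<(8d+18)(\ell^*+1). \]
Hence $\ldim(\mcf)$ and $\thr(\mcf)$ are at most $2^{2^{O(\ell)}}$, with an absolute implied constant. The same bounds hold for $\mch_\infty(\eps)$ when $\eps\le1/(d+1)$.
\end{theorem}

We use good sets, in the sense of \cite{MS}, on the side of the points. For $\delta<1/2$, a measure $\mu$ on $X$ is \emph{$\delta$-good for $\mch$} if every $h\in\mch$ is either \emph{small}, meaning $\mu(h)\le\delta$, or \emph{large}, meaning $\mu(h)\ge1-\delta$. The next lemma says that $k$-realizable functions cannot arrange many substantial pieces of a good measure in a line.

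\begin{lemma}\label{l:stairs}
Let $\vc(\mch)<k$, and let $\mu$ be $\delta$-good for $\mch$. Suppose that $Z_0,\dots,Z_m\subseteq X$ each have measure greater than $k2^k\delta$, and that for each $i<m$ some member of $\mch^\kr$ is $0$ on $Z_i$ and $1$ on $Z_{i+1}$. Then $m\le k$.
\end{lemma}

\begin{proof}
Let $\alpha_i$ be the least size of a finite subset of $Z_i$ contained in no small hypothesis. Let $\beta_i$ be the least size of a finite subset of $Z_i$ meeting every large hypothesis. In either case the value is $\infty$ if there is no such subset.

\emph{First, $\alpha_i+\beta_i\le k$.} Suppose not. Then each $I\subseteq[k]$ satisfies $|I|<\alpha_i$ or $k-|I|<\beta_i$. Draw $x_1,\dots,x_k$ independently from $\mu$ conditioned on $Z_i$. If $|I|<\alpha_i$, choose a small $h_I$ containing the $x_j$ with $j\in I$, as a function of those points only. Otherwise choose a large $h_I$ avoiding the $x_j$ with $j\notin I$, as a function of those points only. In both cases, for each remaining index $j$, the equivalence ``$h_I(x_j)=1$ iff $j\in I$'' fails with probability at most $\delta/\mu(Z_i)$. The total probability of failure over all $I$ and $j$ is at most $k2^k\delta/\mu(Z_i)<1$. So some $k$ points are shattered, a contradiction.

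\emph{Second, $\alpha_{i+1}+\beta_i>k$.} Suppose not, and take witnesses $A\subseteq Z_{i+1}$ and $B\subseteq Z_i$ of total size at most $k$. By $k$-realizability some $h\in\mch$ contains $A$ and avoids $B$. This $h$ can be neither small nor large, a contradiction.

Together these give $0\le\alpha_0<\alpha_1<\dots<\alpha_m\le k$.
\end{proof}

To apply the lemma we find, among the leaves of a tall dual tree, a good set which is also spread over many cones.

\begin{proof}[Proof of Theorem \ref{t:upper}]
Suppose that $f_\eta\in\mcf$ $(\eta\in\{0,1\}^{<n})$ and $x_\rho$ $(\rho\in\{0,1\}^n)$ satisfy $f_\eta(x_\rho)=i$ whenever $\eta i\tlf\rho$. The $x_\rho$ are distinct, and we identify $x_\rho$ with $\rho$. Put $\delta=2^{-4k-5}$ and $s=2k+4$.

For nonempty $Y\subseteq\{0,1\}^n$, let $r(Y)=\ldim^*(\mch\rstr Y)$, and let $c(Y)$ be the length of the longest common prefix of $Y$. Choose $Y$ maximizing
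\[ \Phi(Y)=|Y|\,\delta^{r(Y)}\,2^{c(Y)/2}. \]
Let $c=c(Y)$ and let $\mu$ be uniform on $Y$. Passing to a subset cannot increase $r$ or decrease $c$. So maximality has three consequences.
\begin{enumerate}
\item $\mu$ is $\delta$-good for $\mch$. Indeed, if $h$ splits $Y$, the part $Y'$ given by \eqref{e:split} has $|Y'|\le\delta|Y|$.
\item $c\le2\ell^*\log(1/\delta)$, since $2^n\delta^{\ell^*}\le\Phi(\{0,1\}^n)\le\Phi(Y)\le2^{n-c}2^{c/2}$.
\item The cone at any word of length $c+s$ has measure at most $2^{-s/2}$.
\end{enumerate}

Suppose $n\ge c+s$. At most $2^s$ of the cones in (3) meet $Y$, so those of measure below $2^{-s-1}$ have total measure below $1/2$. By (3), at least $2^{s/2-1}\ge k+2$ of the cones have measure at least $2^{-s-1}>k2^k\delta$. List these lexicographically. For two consecutive ones, let $\eta$ be their longest common prefix. Then $f_\eta$ is $0$ on the earlier and $1$ on the later. This contradicts Lemma \ref{l:stairs}. Therefore
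\[ n<c+s\le(8k+10)\ell^*+2k+4\le(8d+18)(\ell^*+1). \]

By Fact \ref{f:dual}, both $\ldim(\mcf)$ and $\thr(\mcf)$ are $2^{O(d(\ell^*+1))}$. Also $d\le\ell$ and $\ell^*\le\frac32\cdot9^\ell$. The last sentence of the theorem follows from Fact \ref{f:basic}(1).
\end{proof}

\section{Definability for Littlestone classes}

By Theorem \ref{t:words}, for large $d$ and $\eps=1/(d+1)$, no bound in terms of $d$ alone limits the number of hypotheses needed to define a member of the saturation. Stability supplies such a bound.

\begin{theorem}\label{t:def}
Let $\ldim(\mch)=\ell<\infty$ and $\eps\le1/(\vc(\mch)+1)$. Then every member of $\mch_\infty(\eps)$ is $p$-definable from $\mch$, where $p$ depends only on $\ell$ and $\eps$.
\end{theorem}

The proof uses the stages of the saturation, and not only realizability. A vote can enlarge sets of small measure only by a constant factor. So a function splitting a good measure must be reached gradually, and the intermediate stages give the configuration excluded by Lemma \ref{l:stairs}.

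\begin{claim}\label{c:good}
Let $\vc(\mch)<k\le1/\eps$, and put $\gamma=\frac12-\eps$ and $\delta=(\gamma/2)^{k+3}/(k2^k)$. If $\mu$ is $\delta$-good for $\mch$, then it is $\gamma$-good for $\mch_\infty(\eps)$.
\end{claim}

\begin{proof}
Write $\mch_n$ for $\mch_n(\eps)$. Call $g$ \emph{light} if $\mu(g)\le\gamma$ and \emph{heavy} if $\mu(g)\ge1-\gamma$. Suppose some $f\in\mch_n$ is neither, with $n$ minimal. Then $n\ge1$.

Consider an $\eps$-vote with outcome $g$ in which the light voters have weight at least $1/2$. Each point of $g$ lies in light voters of total weight more than $\gamma$. By averaging, for any set $Y$,
\begin{equation}\label{e:descent}
\text{some light voter } g' \text{ has } \mu(Y\cap g')\ge\gamma\,\mu(Y\cap g).
\end{equation}

Fix a vote from $\mch_{n-1}$ with outcome $f$. After complementing all functions if necessary, its light voters have weight at least $1/2$. So there is a light $g_0\in\mch_{n-1}$ with $\mu(g_0)>\gamma^2$.

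Now let $g\in\mch_j$ be light, with $1\le j<n$, and fix a vote from $\mch_{j-1}$ with outcome $g$. A heavy voter differs from $g$ on measure at least $1-2\gamma=2\eps$, while the average difference is less than $\eps$. So the light voters have weight more than $1/2$, and \eqref{e:descent} applies again.

Suppose $g\in\mch_{n-1}$ is light, $Y\subseteq g$, and $\mu(Y)\ge2\delta$. Repeated use of \eqref{e:descent} leads down to a light member of $\mch$, which has measure at most $\delta$. Stop at the first function covering at most half of $Y$. This is a light $g'\in\mch_{n-1}$ with
\[ \tfrac\gamma2\,\mu(Y)\le\mu(Y\cap g')\le\tfrac12\,\mu(Y). \]

Start with $Y_0=g_0$. For $i=0,\dots,k+1$, apply this to $Y_i\subseteq g_i$ to obtain $g_{i+1}$, and put $Y_{i+1}=Y_i\cap g_{i+1}$ and $Z_i=Y_i\setminus g_{i+1}$. Inductively $\mu(Y_i)>\gamma^2(\gamma/2)^i\ge2\delta$, so each step is possible, and
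\[ \mu(Z_i)\ge\mu(Y_i)/2>(\gamma/2)^{k+3}=k2^k\delta. \]
For $i\le k$, the function $g_{i+1}$ is $k$-realizable, is $0$ on $Z_i$, and is $1$ on $Z_{i+1}$. This contradicts Lemma \ref{l:stairs}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:def}]
We may assume $d=\vc(\mch)\ge1$. Let $\ell^*=\ldim^*(\mch)$, take $\delta$ from Claim \ref{c:good} with $k=d+1$, and let $M=\lceil(d/\delta)(2/\delta)^{\ell^*}\rceil$. By Fact \ref{f:dual}, $M$ is bounded in terms of $\ell$ and $\eps$. Let $f\in\mch_\infty(\eps)$. By Claim \ref{c:pairs} it suffices to rule out $f$-pairs $(x_i,y_i)$, $i\in[M]$, of which each member of $\mch$ separates at most $d$.

Given such pairs, choose a nonempty $I\subseteq[M]$ maximizing $|I|(\delta/2)^{r(I)}$, where $r(I)=\ldim^*(\mch\rstr\{x_i:i\in I\})$. Then $|I|\ge d/\delta$. By \eqref{e:split}, for each $h\in\mch$ the value $h(x_i)$ is the same for all but a $\delta/2$ fraction of $i\in I$. Let $\mu$ be uniform on the $2|I|$ points $x_i,y_i$ $(i\in I)$, counted with multiplicity. Each $h\in\mch$ is constant outside a set of measure at most $\delta/2+d/(2|I|)\le\delta$. But $\mu(f)=1/2$, contradicting Claim \ref{c:good}.
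\end{proof}

This addresses the last question of \cite{MMM} for complexity measures which are controlled under Boolean combinations. Here is one instance.

\begin{cor}
Let $\mch$ be a class on a finite domain, with $\ldim(\mch)=\ell$, and let $\eps\le1/(\vc(\mch)+1)$. Suppose that computing $h(x)$, when one party holds $h$ and the other holds $x$, has bounded-error public-coin communication complexity at most $c$, where $c\ge1$. Then the same problem for $\mch_\infty(\eps)$ has complexity $O_{\ell,\eps}(c)$.
\end{cor}

\begin{proof}
The party holding $f$ writes it as $G(h_1,\dots,h_p)$. The two parties compute each $h_i(x)$ with error at most $1/(3p)$, and the first party applies $G$.
\end{proof}

\section{Conclusions for Littlestone classes}

Let $\Lambda(\ell)$ and $T(\ell)$ be the suprema of $\ldim(\mch_\infty(\eps))$ and of $\thr(\mch_\infty(\eps))$, respectively, over all classes with $\vc(\mch)\le d$ and $\ldim(\mch)\le\ell$.

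\begin{theorem}\label{t:summary}
Fix $d\ge1$ and $\eps\le1/(d+1)$, and let $\ell\to\infty$.
\begin{enumerate}
\item[(a)] If $d<d_c(\eps)$, then $\Lambda(\ell)=\Theta(\ell)$ and $T(\ell)=2^{\Theta(\ell)}$. This is the case whenever $\eps\le1/(2d+2)$.
\item[(b)] If $d\ge d_c(\eps)+2$, then $2^{\Omega(\ell)}\le\Lambda(\ell)\le2^{2^{O(\ell)}}$ and $T(\ell)=2^{2^{\Theta(\ell)}}$. This is the case whenever $d\ge62$ and $\eps\ge6/(7(d-8))$, a range which includes $\eps=1/(d+1)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In (a), the upper bounds and the stated range come from Theorem \ref{t:linear} and Fact \ref{f:dual}(1). The lower bounds are witnessed by the thresholds on $2^\ell$ points.

In (b), the upper bounds come from Theorem \ref{t:upper}, and the lower bounds from Theorem \ref{t:exp} with $L=2^{\Omega(\ell)}$. If $\eps\ge6/(7(d-8))$, then Theorem \ref{t:words} gives $d_c(\eps)<d-1$. Finally, $6/(7(d-8))\le1/(d+1)$ for $d\ge62$.
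\end{proof}

\section{Examples}

\subsection{Saturation can create an infinite tree}

An \emph{infinite Littlestone tree} for $\mch$ is a family of points $x_\eta$, indexed by all finite binary words, all of whose finite truncations are shattered. For countable classes with at least three members, the absence of such a tree characterizes universal learnability at an exponential rate \cite{BHMHY}. For this property the transition is qualitative.

We use a standard observation: on a countable domain, a class has an infinite Littlestone tree if and only if its closure in $\{0,1\}^X$ is uncountable. In one direction, compactness provides a different limit for each infinite branch. In the other, an uncountable closed set contains a nonempty perfect set, which can be split forever.

\begin{theorem}
\begin{enumerate}
\item If $\vc(\mch)<d_c(\eps)$ and $\mch$ has no infinite Littlestone tree, then neither does $\mch_\infty(\eps)$.
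\item If $d\ge62$ and $\eps\ge6/(7(d-8))$, there is a countable class of VC dimension at most $d$ which has no infinite Littlestone tree, but whose $\eps$-saturation has one.
\end{enumerate}
\end{theorem}

\begin{proof}
If a class has countable closure, then so does the class of Boolean combinations of $p$ of its members, since it lies in finitely many continuous images of a countable compact set. For (1), restrict to the countably many points of a supposed tree and apply Theorem \ref{t:linear}.

For (2), take the least $t$ with $\eps>1/(7t-1)$. Then $6t<6/(7\eps)+7\le d-1$. Let $\mcw^L$ be the class constructed in the proof of Theorem \ref{t:words} for the word $(01)^{L+1}$. Let $X$ be the set of eventually zero infinite binary sequences, and let $\mch$ consist of the functions
\[ x\mapsto w(\pi_z(x\rstr L)),\qquad L\ge1,\quad z\in\{0,1\}^L,\quad w\in\mcw^L. \]

Given a finite shattered set $S$ with $|S|\ge3$, choose $x,y,u,S'$ as in Claim \ref{c:liftvc}. A function separating $x$ from $y$ again has $u\tlf z$. Its restriction to $S'$ is $(w\rstr 2|u|)\circ\pi$, for a map $\pi$ depending only on $u$. The word $w\rstr2|u|$ is admissible for $(01)^{|u|}$, whatever $L$ is. So $|S'|\le6t$ by Claim \ref{c:vc}, and $\vc(\mch)\le6t+2\le d$.

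A limit of distinct cones of $X$ has at most one element, so the cones have countable closure. As in Claim \ref{c:liftldim}, each member of $\mch$ is a union of $4t$ differences of cones. Hence $\mch$ has countable closure. On the other hand, $\mch_\infty(\eps)$ contains $\{x:x\rstr|z|\le z\}$ for every nonempty finite word $z$. These sets shatter the tree given by $x_\eta=\eta1000\cdots$.
\end{proof}

\subsection{The transition for $k$-realizability}

For $\mch^\kr$ the transition can be located up to an additive constant.

\begin{propn}
Fix $d\ge6$. If $k\ge2d+2$, then $\ldim(\mch^\kr)=O_d(\ldim(\mch))$ for every class of VC dimension at most $d$. If $k\le2d-5$, then for every $L\ge2$ some class of VC dimension at most $d$ has $\ldim(\mch)=O_d(\log L)$ and $\ldim(\mch^\kr)\ge L$.
\end{propn}

\begin{proof}
The first statement follows from Claim \ref{c:pairs} and Corollary \ref{c:closure}.

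For the second, let $m=d-3$ and $f=(01)^{L+1}$. Let $\mcw$ consist of the subsets of $f$ with at most $m$ elements and the supersets of $f$ omitting at most $m$ positions. These words have at most $m+1$ runs. Among any $2m+1=2d-5$ positions, either at most $m$ lie in $f$ or at most $m$ lie outside it. So $f$ is $(2d-5)$-realizable.

No member of $\mcw$ is both $0$ at a point of $f$ and $1$ at a point outside $f$. So a shattered set lies inside $f$ or is disjoint from it. Inside $f$, every trace other than the whole set has at most $m$ elements, and the other case is symmetric. Hence $\vc(\mcw)\le m+1$. Now take $\mch=\mcw^\uparrow$, and apply Claims \ref{c:liftvc} and \ref{c:liftldim}, Fact \ref{f:basic}(2), and \eqref{e:thr}.
\end{proof}

\subsection{Doubly exponential Littlestone dimension}

Our last example shows that for $\mch^\kr$ the doubly exponential bound of Theorem \ref{t:upper} is attained by the Littlestone dimension too. Note that $\mch$ and $\mch^\kr$ have the same traces on every $k$ points.

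\begin{theorem}\label{t:double}
For every sufficiently large $k$ and every $L\ge2$ there is a finite class $\mch$ with
\[ \vc(\mch)\le\tfrac34k+O(k^{3/4})<k,\qquad\ldim(\mch)=O_k(\log L),\qquad\ldim(\mch^\kr)\ge2^L. \]
\end{theorem}

Let $X$ be the set of nonempty binary words of length at most $2^L$. A \emph{branch} is the set of nonempty prefixes of a word of length $2^L$. The branches have Littlestone dimension at least $2^L$, as witnessed by $x_\eta=\eta1$.

A \emph{level} of $X$ is the set of words of a given length. Index the $2^L$ levels by $\{0,1\}^L$, and call a subset of $X$ \emph{dyadic} if it is the union of the levels in a cone of indices. Let $q=2\lfloor\log k\rfloor+1$, and let $\mcb$ be the class of symmetric differences of $q$ dyadic sets. Let $\mch$ consist of all sets
\[ (B\cup E_1)\setminus E_0 \]
such that $B\in\mcb$, both $|E_0|$ and $|E_1|$ are at most $k/4+2$, and some branch $f$ contains $E_1$ and avoids $E_0$. Informally, a simple set may be corrected at a few points, provided that all the corrections move it toward one branch.

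\begin{claim}\label{c:real}
Every branch is $k$-realizable in $\mch$.
\end{claim}

\begin{proof}
Let $f$ be a branch and $S\subseteq X$, with $1\le|S|=s\le k$. Order the levels meeting $S$ by traversing the tree of indices, always visiting first the child containing more of them. This is the heavy-path idea of \cite{ST}. Each step into a second child at least halves the number of these levels. So every initial segment of the order is cut out by at most $\log k$ disjoint cones. It follows that every cyclic interval of levels is cut out by a member of $\mcb$.

Order $S$ by levels, breaking ties arbitrarily, and let $j=|S\cap f|$. By averaging, some cyclic interval $I\subseteq S$ of size $j$ has $|I\cap f|\ge j^2/s$. Then
\[ |(S\cap f)\setminus I|=|I\setminus f|\le j-j^2/s\le k/4. \]
At most two levels meet both $I$ and $S\setminus I$. Removing their points from $I$ leaves a set of the form $B\cap S$ with $B\in\mcb$. At most two points of $f$ are removed, since $f$ has one point on each level. Now take $E_1=(S\cap f)\setminus B$ and $E_0=(S\cap B)\setminus f$.
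\end{proof}

\begin{claim}\label{c:doublevc}
For large $k$, $\vc(\mch)\le\frac34k+O(k^{3/4})$.
\end{claim}

\begin{proof}
Since the stated bound is less than $k$ for large $k$, it suffices to consider a shattered set $S$ of size $m\le k$.

First we find $\sigma_0\subseteq S$ such that for every branch $f$,
\begin{equation}\label{e:third}
\max\{|\sigma_0\cap f|,\ |S\setminus(\sigma_0\cup f)|\}\ge\lfloor m/3\rfloor.
\end{equation}
If every branch has at most $2m/3$ points of $S$, take $\sigma_0=\emptyset$. Otherwise some branch $f_0$ has more, and we let $\sigma_0$ consist of the $\lfloor m/3\rfloor$ shortest words in $S\cap f_0$. Any branch either contains $\sigma_0$ or avoids the rest of $S\cap f_0$. This gives \eqref{e:third}.

Form $\sigma\subseteq S$ from $\sigma_0$ by flipping each point independently with probability $k^{-1/4}\le1/2$. By Markov's inequality, with probability at least $1/2$ there are at most $2k^{3/4}$ flips.

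Any two dyadic sets are nested or disjoint, so they have at most $2k$ traces on $S$. A nonempty trace of a branch is determined by its longest word. So there are at most $(2k)^{q+1}=e^{O(\log^2k)}$ pairs $(B\cap S,f\cap S)$. If such a pair agrees on at least $\sqrt k$ points of $S$, the probability that $\sigma$ agrees with it on all those points is at most $(1-k^{-1/4})^{\sqrt k}\le e^{-k^{1/4}}$. For large $k$ we can therefore fix $\sigma$, with at most $2k^{3/4}$ flips, for which this happens for no pair.

As $S$ is shattered, $\sigma$ is the trace of some $(B\cup E_1)\setminus E_0\in\mch$, with branch $f$. This set agrees with $f$ wherever $B$ does. By the choice of $\sigma$, the sets $B$ and $f$ agree on fewer than $\sqrt k$ points of $S$. Outside those points, every point of $\sigma\cap f$ lies in $E_1$, and every point of $S\setminus(\sigma\cup f)$ lies in $E_0$. With \eqref{e:third} this yields
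\[ \lfloor m/3\rfloor-2k^{3/4}\le k/4+2+\sqrt k.\qedhere \]
\end{proof}

\begin{proof}[Proof of Theorem \ref{t:double}]
Each member of $\mch$ is a fixed Boolean combination of $q$ dyadic sets and $O(k)$ sets of size at most one. The dyadic sets have Littlestone dimension $O(\log L)$ by Claim \ref{c:liftldim}, so $\ldim(\mch)=O_k(\log L)$ by Fact \ref{f:closure}. The other two bounds are Claims \ref{c:real} and \ref{c:doublevc}.
\end{proof}

\section{Open questions}

Theorems \ref{t:linear} and \ref{t:exp} reduce the location of the transition to a problem about words.

\begin{qst}
Does $\eps\,d_c(\eps)$ converge as $\eps\to0$? If so, where in $[1/2,6/7]$ is the limit?
\end{qst}

Theorem \ref{t:summary}(b) determines the growth of the threshold dimension, but leaves a gap for the Littlestone dimension. Theorem \ref{t:double} shows that realizability alone cannot improve the upper bound.

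\begin{qst}
For fixed $d$ and $\eps\le1/(d+1)$, can $\ldim(\mch_\infty(\eps))$ be doubly exponential in $\ldim(\mch)$?
\end{qst}

Our results concern hypothesis classes, whose domain stays fixed during saturation.

\begin{qst}
Does the saturation of graphs by excellent sets, defined in \cite{MMM}, have a similar transition?
\end{qst}

\end{document}
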